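# Determinant Solvers for Mean-Field Games: Polylogarithmic Depth under Deterministic Dynamics and Linear Congestion

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers for mean-field games (MFGs) aim to replace per-instance fixed-point iteration by one evaluation of a network. A Bellman-defect certificate can check the output, but it does not show that any shallow solver is accurate on all instances. We prove that such a solver exists for finite-state entropy-regularized MFGs with deterministic transitions and linear local congestion. Let $n$ bound the dimensions of the game, the magnitudes and bit lengths of its data, and the inverse temperature. A randomized circuit of polynomial size and depth $O(\log^2 n)$ outputs values whose certificate, and hence exploitability, is below any fixed inverse polynomial. Depth $O(\log^3 n)$ gives error $2^{-n}$. The solver reads each equilibrium congestion cost from a ratio of two random determinants. With deterministic transitions, it extends to Lipschitz, strongly monotone interactions of condition number $\kappa$, reaching inverse-polynomial error in $O(\kappa\log n)$ rounds. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, polynomial size and polylogarithmic depth cannot be achieved with stochastic transitions or with polynomially large $\kappa$. The results concern computational depth. The size bounds have large degree, and we make no claim about training.

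## 1 Introduction

Crowd motion, routing and fleet coordination involve many agents who react to congestion. An MFG describes such a system by a backward equation for individual values and a forward equation for the population. Each equation needs the solution of the other, so standard algorithms alternate between them. A system that replans frequently repeats this work for every new map, objective and initial population.

Neural solvers try to remove the alternation. The Certified Equilibrium Neural Operator (CENO; Anonymous, 2027) predicts values, generates a policy and population from them, and bounds exploitability by a computable certificate. The certificate can verify an accurate prediction, but nothing guarantees that one will be made. Unrolling an iterative algorithm gives a guarantee, at a depth that is polynomial in the horizon or the interaction strength under the usual bounds. This leaves a basic question: is iteration intrinsic to the equilibrium problem, or can a solver of polynomial size and very small depth handle every instance?

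We show that iteration can be removed for deterministic transitions and linear congestion. Without congestion, the exponentiated Bellman recursion is a weighted sum over paths. We replace its scalar weights by random matrices and take a determinant. The expansion of this determinant counts families of disjoint paths. The number of such families produces the policy entropy, and disjointness produces a congestion cost. The determinant therefore evaluates the potential of the game at equilibrium, without first knowing the equilibrium. Our contributions are:

- **Determinant formula.** One random determinant approximates the optimal value of an entropy-regularized circulation problem with congestion. The error bound is polynomial even when the edge weights span an exponential range.
- **Certified solutions in polylogarithmic depth.** For deterministic transitions, linear congestion and polynomially bounded parameters, we construct values with a small certificate. The solver extends to Lipschitz, strongly monotone interactions, with depth proportional to their condition number.
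- **Limits of shallow solvers.** Allowing either fair-coin transitions or a polynomially large condition number makes the problem $\mathsf P$-hard.

## 2 Related Work

Operator learning for MFGs has been studied through unsupervised objectives and through approximation and generalization bounds (Huang & Lai, 2025; Firoozi et al., 2025; Hofgard et al., 2026). Algorithms for monotone games include fictitious play (Perrin et al., 2020), mirror-prox (Bayraktar et al., 2026), and proximal and interior-point methods (Aydın et al., 2026). General MFGs are PPAD-complete (Yardim et al., 2024). We know of no earlier polylogarithmic-depth algorithm for entropy-regularized MFGs with strong congestion.

Two limiting cases are classical. Without interaction, deterministic control can be parallelized (Papadimitriou & Tsitsiklis, 1987), and its entropic version is linear (Todorov, 2006). Without entropy, linear congestion gives a separable convex flow problem. That problem can be approximated through parallel matching algorithms, which also use determinants (Karp et al., 1986; Mulmuley et al., 1987). Policy entropy contains a concave term $-m\log m$ at each state, so this reduction does not directly apply to our games.

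Our analysis builds on determinant estimators for the permanent (Godsil & Gutman, 1981; Barvinok, 1999). Expressing their variance by alternating cycles is due to Karmarkar et al. (1993). Their concentration has been studied by Costello & Vu (2009) and Rudelson & Zeitouni (2016). Related large-dimension limits include the Bethe permanent (Vontobel, 2013), spectral laws with a variance profile (Cook et al., 2018), and the identity between Fuglede–Kadison determinants and capacity (Mai & Speicher, 2024). We need a finite-dimensional estimate for sparse profiles with exponentially varying weights, and we prove it directly.

## 3 Preliminaries

### 3.1 Finite-State Mean-Field Games

An instance has $S$ states, at most $A$ actions per state, horizon $H$, initial distribution $m_0$, and temperature $\tau>0$. Transitions do not depend on the population. Against a population trajectory $m$, a policy $\pi$ has cost

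$$\mathcal J_m(\pi)=\mathbb E_\pi\Big[\sum_{h<H}\big(c_h(X_h,A_h)+f_h(X_h,m_h)+\tau\log\pi_h(A_h\mid X_h)\big)+g(X_H)\Big].$$

If $\pi$ generates $m$, its exploitability is $\mathrm{Expl}=\mathcal J_m(\pi)-\min_{\pi'}\mathcal J_m(\pi')$. An equilibrium has exploitability zero.

Transitions are *deterministic* if $X_{h+1}=T_h(X_h,A_h)$. Congestion is *linear* if $f_h(x,m)=\alpha_h(x)m(x)$ with $\alpha_h(x)\ge0$. An interaction has *condition number* $\kappa=L/\mu$ if, for all $h$ and all distributions $m,m'$,

$$\langle f_h(m)-f_h(m'),m-m'\rangle\ge\mu\|m-m'\|_2^2,\qquad \|f_h(m)-f_h(m')\|_2\le L\|m-m'\|_2 .$$

An instance has *size* $n\ge2$ if its data are rationals of at most $n$ bits and

$$S,\ A,\ H,\ \tau,\ 1/\tau,\ |c|,\ |g|,\ |f|,\ \alpha\ \le n.$$

When $\mu$ and $L$ are used, we also require $1/n\le\mu\le L\le n$. Thus magnitudes, and not only bit lengths, are bounded. We write poly for a quantity bounded by $n^{O(1)}$. Circuits are Boolean with bounded fan-in.

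### 3.2 Values and Equilibrium Certificates

Given values $\hat\phi_1,\dots,\hat\phi_{H-1}$, put $\hat\phi_H=g$ and $\hat m_0=m_0$. Define

$$\hat Q_h(x,a)=c_h(x,a)+f_h(x,\hat m_h)+\mathbb E[\hat\phi_{h+1}(X_{h+1})\mid x,a].$$

The policy $\hat\pi_h\propto e^{-\hat Q_h/\tau}$ generates $\hat m_{h+1}$. The Bellman defect and the certificate are

$$r_h(x)=\hat\phi_h(x)+\tau\log\sum_a e^{-\hat Q_h(x,a)/\tau},\qquad C=\sum_{h=1}^{H-1}\Big(\max_{x\in\operatorname{supp}\hat m_h}r_h(x)-\langle\hat m_h,r_h\rangle\Big).$$

We use Theorems 1 and 2 of Anonymous (2027):

$$\mathrm{Expl}\le C,\qquad \max_h\|\hat m_h-m_h^\star\|_1\le\sqrt{2C/\tau}. \tag{1}$$

The second inequality holds for any equilibrium $m^\star$ when $f$ is monotone.

A *price vector* $u=(u_h(x))_{h<H}$ is a fixed state cost used in place of $f$. Let $\phi(u)$ and $m(u)$ be the resulting optimal values and population. Define

$$\rho(u)=\|u-f(m(u))\|_\infty .$$

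The values $\phi(u)$ have certificate at most $2H\rho(u)$, by Lemma A.1. It therefore suffices to find nearly consistent prices.

## 4 Methodology

### 4.1 Congested Flows as Determinants

Let $w$ be a nonnegative $N\times N$ matrix with zero diagonal, viewed as a weighted directed graph. A *circulation* is a nonnegative edge flow $q$ with equal inflow and outflow $m_v$ at each node $v$. Write $e^-$ for the tail of edge $e$, and set $0\log0=0$. Define

$$\Theta(q)=\sum_e q_e\log\frac{w_e\,m_{e^-}}{q_e}-\sum_v\psi(m_v),\qquad \psi(s)=s+(1-s)\log(1-s).$$

Let $\Lambda(w)$ be the maximum of $\Theta$ over circulations with all $m_v\le1$. The first sum combines rewards with policy entropy. The second is a congestion cost with $\psi(s)\approx s^2/2$ at low density.

Make $d$ copies of each node. Let $X$ be the $Nd\times Nd$ matrix whose entries are independent, centered, circular complex Gaussians, with variance $w_{vv'}/d$ in block $(v,v')$.

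**Theorem 1 (Determinant Formula).** *Suppose $|\log w_e|\le R$ on every edge and $d\ge\max(16,2N^2)$. For every $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,*

$$\Big|\frac1d\log|\det(I+X)|^2-\Lambda(w)\Big|\le c_0\Big(\frac{N\log d+\lambda}{\sqrt d}+\frac{N^4(R+\log d)}{d}\Big),$$

*where $c_0$ is an absolute constant.*

The proof is in Appendix A.2. Counting permutations identifies the mean of $|\det(I+X)|^2$. A fourth-moment bound and a martingale estimate then show that a single sample has nearly the same logarithm. No bound on singular values is needed, which is why exponentially varying weights are harmless.

### 4.2 Solution Construction without Iteration

Consider deterministic transitions and linear congestion. Divide all costs by $\tau$, so that $\tau=1$. The construction uses a penalty $K$, an integer capacity $M$, and an increment $0<t\le1$.

**Time-expanded graph.** Take a node $(h,x)$ for each $0\le h\le H$ and each state $x$, together with a root $o$. Add the following edges:

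- An edge $(h,x)\to(h+1,y)$ whenever an action leads from $x$ to $y$, with cost $-\log\sum_{a:T_h(x,a)=y}e^{-c_h(x,a)}$.
- An edge $(H,x)\to o$ with cost $g(x)$.
- An edge $o\to(0,x)$ with cost $-Km_0(x)$.

Set $a_{(0,x)}=K$ and $a_{(h,x)}=\alpha_h(x)$ for $1\le h<H$. Set $a_v=0$ at the other nodes. On circulations, define the convex function

$$\Psi(q)=\sum_e c_eq_e+\sum_e q_e\log\frac{q_e}{m_{e^-}}+\frac12\sum_v a_vm_v^2. \tag{2}$$

This is the potential of the game, with the initial distribution imposed by a quadratic penalty.

**Congestion chains.** Replace each node $v$ by a directed chain of $k_v=\lfloor Ma_v\rfloor+1$ nodes. Give chain edges weight $1$ and original edges weight $e^{-c_e}$. After scaling the flow by $1/M$, the chain costs $k_vM\psi(m_v/M)\approx a_vm_v^2/2$. Let $X$ be the random matrix of this graph.

**Prices.** For $v=(h,x)$ with $1\le h<H$, define $X^v$ in the same way after adding $t$ to the costs of the edges leaving $v$. Set

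$$\hat u_v=\frac{a_vM}{td}\,\log\frac{|\det(I+X)|^2}{|\det(I+X^v)|^2}. \tag{3}$$

Put $\hat u_0=f_0(m_0)$ and output $\phi(\hat u)$. All determinants are computed simultaneously.

**Theorem 2 (Shallow Equilibrium Solver).** *Consider size-$n$ MFGs with deterministic transitions and linear congestion. Each of the following is achieved by a randomized circuit of polynomial size, with probability at least $1-2^{-n}$ on every instance:*

1. *For any fixed $k$, values with $C\le n^{-k}$, in depth $O(\log^2n)$.*
2. *Values with $C\le2^{-n}$, in depth $O(\log^3n)$.*

Part 1 uses (3) alone. Part 2 adds $O(\log n)$ Newton steps. By (1), both parts also bound exploitability and population error.

**Corollary 3 (One Network for All Instances).** *For each $n$, there is a ReLU network of polynomial size and depth $O(\log^3n)$ that maps the binary description of every instance in Theorem 2 to values with $C\le2^{-n}$.*

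The proofs are in Appendices A.3 and A.4.

### 4.3 From Linear Congestion to Strongly Monotone Interactions

Solving a game with linear congestion computes a Euclidean proximal step for the individual control problem. This step can be used within the extragradient method of Korpelevich (1976). The interaction may then be nonlinear, nonlocal, and without a potential.

**Theorem 4 (Strongly Monotone Interactions).** *Consider size-$n$ MFGs with deterministic transitions and given constants $\mu,L$, and let $\kappa=L/\mu$. For any fixed $k$, values with $C\le n^{-k}$ can be computed with probability at least $1-2^{-n}$ in $O(\kappa\log n)$ rounds. Each round evaluates $f$ a constant number of times and runs a randomized circuit of polynomial size and depth $O(\log^2n)$.*

The proof is in Appendix A.5. For bounded $\kappa$, the number of rounds is logarithmic in the horizon, the inverse temperature and the interaction strength.

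## 5 Benchmarks and Limits

### 5.1 Models Covered

The Beach Bar benchmark of Anonymous (2027) has deterministic transitions and linear congestion, so Theorem 2 applies. The three crowd tasks in that paper have deterministic transitions and Lipschitz, strongly monotone interactions, so Theorem 4 applies to their planning instances. Their condition numbers depend on the number of agents and the congestion parameters and can be large. They do not depend on the grid size or the horizon. We report no numerical experiments.

### 5.2 When Depth Is Necessary

Neither assumption of Theorem 4 can simply be dropped. Here $\mathsf{NC}/\mathrm{poly}$ denotes nonuniform circuits of polynomial size and polylogarithmic depth.

**Theorem 5 (Limits of Shallow Solvers).** *Fix $\tau=1$. Suppose randomized circuits of polynomial size and polylogarithmic depth output values with $C\le1$, with probability at least $2/3$, on all size-$n$ instances of either class:*

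1. *$f_h(x,m)=m(x)$, and each transition is deterministic or a fair coin.*
2. *Transitions are deterministic, and $f_h(m)=Fm$ for a symmetric matrix with $I\preceq F\preceq nI$.*

*Then $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*

The proof, in Appendix A.6, is a reduction from the interactive proofs of Goldwasser et al. (2015).

## 6 Conclusion

With deterministic transitions, linear congestion and polynomially bounded parameters, certified equilibria can be computed in polylogarithmic depth. Random determinants perform the coupling that is usually handled by forward–backward iteration. Strongly monotone interactions cost an additional factor proportional to their condition number, up to logarithms. Stochastic transitions and general ill-conditioned interactions are $\mathsf P$-hard. Our circuits are too large for direct use, and we do not show that training finds them. The case of nonlinear local congestion with a polynomially large condition number remains open.

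## A Theoretical Appendix

### A.1 Prices and Parallel Arithmetic

We use the following standard facts about circuits of polynomial size, for numbers with poly bits (Berkowitz, 1984; Reif, 1986; Hesse et al., 2002):

- A product of two matrices takes depth $O(\log n)$.
- Exact determinants, and hence linear systems, take depth $O(\log^2n)$.
- Division, square roots, logarithms, and real or complex exponentials of polynomially bounded arguments can be computed to poly bits in depth $O(\log^2n)$.

**Lemma A.1 (Properties of prices).** *Suppose transitions are deterministic and $f$ has a polynomially bounded Lipschitz constant.*

1. *The values $\phi(u)$ have certificate at most $2H\rho(u)$. Perturbing them by $\eta$ in the maximum norm adds at most $\mathrm{poly}\cdot\eta$ to this bound.*
2. *$Dm(u)=-\Sigma(u)/\tau$, where $0\preceq\Sigma(u)\preceq HI$. Both $\Sigma$ and $\rho$ have polynomially bounded Lipschitz constants.*
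3. *For polynomially bounded $u$, the quantities $\phi(u)$, $m(u)$ and $\Sigma(u)$ can be computed to poly bits in depth $O(\log^2n)$.*

*Proof.* State costs cancel from the Gibbs normalization. The rollout from $\phi(u)$ is therefore $m(u)$, and its defect is $r_h=u_h-f_h(m_h(u))$. Now use $C\le2\sum_h\|r_h\|_\infty$. A perturbation of size $\eta$ changes each action distribution by $O(\eta/\tau)$ in $\ell_1$. It changes each population by $O(H\eta/\tau)$ and each defect by $\mathrm{poly}\cdot\eta$. This proves part 1.

Given the initial state, the optimal policy assigns each action path a probability proportional to $\exp(-\text{path cost}/\tau)$. Let $\chi$ be the indicator vector of the visited pairs $(h,x)$ with $h<H$, so that $\|\chi\|_2^2=H$. Differentiation gives

$$\Sigma(u)=\sum_xm_0(x)\operatorname{Cov}(\chi\mid X_0=x).$$

The derivative of $\Sigma$ consists of third central moments divided by $\tau$, so its norm is $O(H^{3/2}/\tau)$. This proves part 2.

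Finally, $z_h=e^{-\phi_h(u)/\tau}$ satisfies $z_h=B_hz_{h+1}$, where

$$B_h(x,y)=\sum_{a:T_h(x,a)=y}e^{-(c_h(x,a)+u_h(x))/\tau}.$$

Compute all products $B_h\cdots B_{h'}$ by balanced trees. The values and all one-time and two-time marginals follow from these products by multiplication, addition, division by entries of $z$, and logarithms. The entries of $z$ lie between $e^{-\mathrm{poly}}$ and $e^{\mathrm{poly}}$, so poly bits of working precision suffice. □

### A.2 Proof of the Determinant Formula

Write $D=\det(I+X)$. For a permutation $\sigma$ of the $Nd$ copies, define

$$W(\sigma)=\prod_{i:\sigma(i)\ne i}\mathbb E|X_{i\sigma(i)}|^2,\qquad \mathcal Z=\sum_\sigma W(\sigma).$$

The diagonal of $X$ is zero, and distinct monomials in independent circular complex Gaussians are orthogonal. Hence $\mathbb E|D|^2=\mathcal Z$.

**Lemma A.2 (Second moment).** $|\log\mathcal Z-d\Lambda(w)|=O(N^4(R+\log d))$.

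*Proof.* A permutation of positive weight defines an integer circulation. Its flow $\ell_{vv'}$ counts the copies of $v$ sent to copies of $v'$, and its node totals satisfy $\ell_v\le d$.

To obtain a given circulation, first choose the moved copies of each node. Next choose the target node of each moved copy. Finally, for each $v$, choose a bijection from the copies targeting $v$ to the moved copies of $v$. The total weight is

$$\prod_v\binom d{\ell_v}(\ell_v!)^2\prod_e\frac{(w_e/d)^{\ell_e}}{\ell_e!}.$$

Apply $\log j!=j\log j-j+O(\log d)$ for $0\le j\le d$, and put $q=\ell/d$. Up to $O(\log d)$, the logarithm of a node factor is

$$d\,[\,m_v\log m_v-(1-m_v)\log(1-m_v)-2m_v\,]+2\ell_v\log d,$$

and that of an edge factor is

$$d\,[\,q_e\log(w_e/q_e)+q_e\,]-2\ell_e\log d.$$

Since $\sum_v\ell_v=\sum_e\ell_e$, the logarithm of the total weight is $d\Theta(q)+O(N^2\log d)$. There are at most $(d+1)^{N^2}$ integer circulations, which proves the upper bound.

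For the lower bound, decompose a maximizer of $\Theta$ into at most $N^2$ simple cycles. Round each cycle weight down to a multiple of $1/d$. The result is feasible, and each $q_e$ and $m_v$ changes by at most $N^2/d\le1/2$. The modulus of continuity of $s\log s$ shows that $\Theta$ changes by $O(N^4(R+\log d)/d)$. □

**Lemma A.3 (Fourth moment).** $\mathbb E|D|^4\le(d+1)^{2N}\mathcal Z^2$.

*Proof.* View a permutation as a perfect matching between rows and columns. The multiset union of two matchings $\sigma,\sigma'$ consists of doubled edges and alternating cycles of length at least four.

A monomial of $D^2$ determines this union, because its off-diagonal edges determine the multiplicities of the diagonal edges. Suppose the union has $j$ cycles of length at least four and $j'$ doubled off-diagonal edges. It arises from $2^j$ ordered pairs, so its coefficient has modulus at most $2^j$. The monomial has mean square $2^{j'}W(\sigma)W(\sigma')$, since a standard complex Gaussian has fourth absolute moment $2$. Orthogonality gives

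$$\mathbb E|D|^4\le\sum_{\sigma,\sigma'}W(\sigma)W(\sigma')\,2^{j+j'}. \tag{4}$$

Draw $\sigma,\sigma'$ independently from $W/\mathcal Z$. Let $b(\sigma,\sigma')$ count the components of their union that contain an off-diagonal edge of $\sigma'$. We claim that, for every fixed permutation $\sigma$,

$$\mathbb E_{\sigma'}2^{b(\sigma,\sigma')}\le(d+1)^N. \tag{5}$$

Condition on the moved copies of $\sigma'$ and their target nodes. The remaining bijections, one for each target node, are independent and uniform. Start with the edges of $\sigma$ and the diagonal edges of $\sigma'$. Insert the other edges of $\sigma'$ one row at a time, in a fixed order.

Before an insertion, the current row is an endpoint of a path. A cycle closes only if the new edge goes to the other endpoint. If $s$ columns of the target node remain available, this has conditional probability at most $1/s$. Every component counted by $b$ is closed by one insertion. Therefore the conditional expectation of $2^b$ is at most

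$$\prod_v\prod_{s=1}^{\ell_v}\Big(1+\frac1s\Big)=\prod_v(\ell_v+1)\le(d+1)^N,$$

which proves (5).

A component counted by $j+j'$ but not by $b(\sigma,\sigma')$ uses only diagonal edges of $\sigma'$. It is then a component of the union of $\sigma$ with the identity. Thus $j+j'\le b(\sigma,\sigma')+b(\mathrm{id},\sigma)$. Apply (5) first to $\sigma'$ and then to $\sigma$, and substitute in (4). □

**Lemma A.4 (Concentration).** *Let $Y=\log|D|^2$. For an absolute constant $c_1$ and all $|s|\le1/4$,*

$$\mathbb Ee^{s(Y-\mathbb EY)}\le e^{c_1Nds^2}.$$

*Proof.* The determinant is a polynomial with constant term $1$, so it is nonzero almost surely. Given all rows but one, it has the law of $a+bZ$, where $Z$ is a standard complex Gaussian and $(a,b)\ne(0,0)$ almost surely. Scaling does not change the centered logarithm, so assume $\max(|a|,|b|)=1$.

If $b=0$, the logarithm is constant. Otherwise $\mathbb E|a+bZ|\le2$, and the density of $a+bZ$ on the disc $|z|\le1/2$ is bounded by an absolute constant. Indeed, it is at most $1/\pi$ when $|b|=1$, and at most $e^{-1/(4|b|^2)}/(\pi|b|^2)$ when $|a|=1$. Hence $\mathbb E|a+bZ|^{-1}=O(1)$.

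It follows that $\zeta=\log|a+bZ|^2-\mathbb E\log|a+bZ|^2$ satisfies $\mathbb Ee^{|\zeta|/2}=O(1)$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives $\mathbb Ee^{s\zeta}\le e^{c_1s^2}$ for $|s|\le1/4$.

Let $\mathcal F_i$ be generated by the first $i$ rows, and let $\mathbb E_i$ integrate over row $i$ alone. The $i$-th Doob martingale difference of $Y$ is $\mathbb E[Y-\mathbb E_iY\mid\mathcal F_i]$. By Jensen's inequality, its moment generating function given $\mathcal F_{i-1}$ is at most $e^{c_1s^2}$. Multiply over the $Nd$ rows. □

**Proof of Theorem 1.** The function $G(s)=\log\mathbb Ee^{sY}$ is convex, and $G(1)=\log\mathcal Z$. Lemma A.3 gives $G(2)\le2G(1)+\Delta$, where $\Delta=2N\log(d+1)$. For $0<s<1$, convexity yields

$$G(s)\ge(2-s)G(1)-(1-s)G(2)\ge sG(1)-\Delta.$$

Take $s=d^{-1/2}$. Lemma A.4 gives $G(s)\le s\,\mathbb EY+c_1N$. Together with Jensen's inequality, this shows

$$\log\mathcal Z-\sqrt d\,(\Delta+c_1N)\le\mathbb EY\le\log\mathcal Z.$$

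Lemma A.4 with $s=\pm d^{-1/2}$ and Markov's inequality also give

$$\Pr\big(|Y-\mathbb EY|>\sqrt d\,(c_1N+\lambda)\big)\le2e^{-\lambda}.$$

Combine these two estimates with Lemma A.2 and divide by $d$. □

### A.3 From Games to Circulations

We keep the normalization $\tau=1$, which changes parameters and certificates by polynomial factors. Let $V=\min\Psi$. For a node $v$ in layers $1,\dots,H-1$, let $V^v=\min(\Psi+tm_v)$. Write $\nu$ for the mass of a circulation on layer $0$. Every layer, and the root, has total mass $\|\nu\|_1$.

**Lemma A.5 (Prices from optimal values).** *There is $B=\mathrm{poly}$ such that the following hold for $K\ge16BS$.*

1. *The minima exist, and all their minimizers have $m_v\le2$ at every node.*
2. *Let $\tilde q$ minimize $\Psi$. Put $\tilde u_v=a_v\tilde m_v$ on layers $1,\dots,H-1$, and $\tilde u_0=f_0(m_0)$. Then $\rho(\tilde u)\le4\|\alpha\|_\infty\sqrt{BS/K}$.*
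3. *$|\tilde u_v-a_v(V^v-V)/t|\le t/2$.*

*Proof.* The terms of (2) involving $K$ sum to

$$\frac K2\|\nu-m_0\|_2^2-\frac K2\|m_0\|_2^2.$$

Choose $B=\mathrm{poly}$ so that the remaining terms, with or without $tm_v$, are always at least $-B\|\nu\|_1$ and are at most $B$ when $\nu=m_0$. This is possible because each node's entropy term lies between $-m_v\log S$ and $0$. Both objectives are therefore coercive.

At a minimizer, $z=\|\nu-m_0\|_2$ satisfies $Kz^2/2\le2B+B\sqrt S\,z$. Hence $z\le4\sqrt{B/K}$, and

$$\|\nu-m_0\|_1\le4\sqrt{BS/K}\le1. \tag{6}$$

This proves part 1.

Fix $\nu$ at its value in $\tilde q$. The terms at the root and the congestion on layer $0$ are then constant. By convexity, $\tilde q$ still minimizes the objective after the remaining quadratic terms are linearized at $\tilde q$. The linearized problem is entropic control from initial mass $\nu$ with prices $\tilde u$. Its unique optimal flow is generated by the Gibbs policy. Merging actions with the same destination does not affect this state flow.

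The trajectory $m(\tilde u)$ is generated by the same policy from $m_0$. Markov matrices are nonexpansive in $\ell_1$, so $\|\tilde m_h-m_h(\tilde u)\|_1\le\|\nu-m_0\|_1$. Now (6) proves part 2.

Part 3 is immediate if $a_v=0$. Otherwise $\Psi-a_vm_v^2/2$ is convex, so $\Psi(q)\ge V+a_v(m_v-\tilde m_v)^2/2$. Consequently,

$$t\tilde m_v-\frac{t^2}{2a_v}\le V^v-V\le t\tilde m_v.$$

Multiply by $a_v/t$. □

**Lemma A.6 (Congestion chains).** *Let $K\ge16BS$ and $M\ge2$, and let $w$ be the weight matrix after chain replacement. Then*

$$0\le-M\Lambda(w)-V\le\frac{10}M\sum_v(a_v+1).$$

*The same bound holds for $V^v$ and its weight matrix.*

*Proof.* All nodes of a chain carry the same mass, and chain edges contribute no entropy. The entropy terms are homogeneous of degree one. Thus $-M\Lambda(w)$ is the minimum of (2) with $a_vm_v^2/2$ replaced by $k_vM\psi(m_v/M)$, subject to $m_v\le M$.

The expansion $\psi(s)=\sum_{j\ge2}s^j/(j(j-1))$ gives $s^2/2\le\psi(s)\le s^2/2+s^3$ on $[0,1]$. Also $a_v\le k_v/M\le a_v+1/M$. The replacement therefore never lowers the objective. When $m_v\le2$, it raises the term at $v$ by at most $2/M+8(a_v+1)/M$. Evaluate at a minimizer from Lemma A.5. □

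### A.4 Proof of the Shallow Solver Guarantee

**Inverse-polynomial accuracy.** Fix an inverse-polynomial target $\eta$. Choose the parameters in this order:

1. Choose $K$ so that Lemma A.5 gives $\rho(\tilde u)\le\eta$.
2. Put $t=\eta$ and $\delta=\eta^2/(1+\|\alpha\|_\infty)$.
3. Choose $M$ so that the error in Lemma A.6 is at most $\delta/2$. The resulting $N$ and $R$ are polynomially bounded.
4. Choose $\lambda$ to obtain the desired failure probability over all the determinants. Then choose $d$ so that the error in Theorem 1 is at most $\delta/(4M)$.

All these parameters are polynomially bounded. For any fixed $j$, the failure probability can be made at most $2^{-n^j}$. Outside the failure event, $-(M/d)\log|\det(I+X)|^2$ approximates $V$ within $3\delta/4$, and the same holds for each $V^v$.

**Finite precision.** A standard complex Gaussian is $\sqrt{-\log U}\,e^{2\pi iU'}$, with $U,U'$ independent and uniform on $(0,1)$. Truncate these variables to $P$ bits. Except with probability $\mathrm{poly}\cdot2^{-P/2}$, every $U$ is at least $2^{-P/2}$. On that event, all matrix entries have modulus at most $1+e^R\sqrt P$ and can be approximated within $O(e^R2^{-P/4})$.

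By the Leibniz expansion, the determinant changes by at most

$$\exp\big(O(Nd\,(R+\log(NdP)))\big)\,2^{-P/4}.$$

Since $\Lambda(w)\ge\Theta(0)=0$, Theorem 1 gives $|D|\ge e^{-\mathrm{poly}}$ on its success event. A sufficiently large $P=\mathrm{poly}$ therefore makes the additional error in each optimal value at most $\delta/4$.

Lemma A.5 now shows that the computed prices (3) satisfy

$$|\hat u_v-\tilde u_v|\le t/2+2a_v\delta/t\le3\eta.$$

By Lemma A.1, the output has certificate at most $\mathrm{poly}\cdot\eta$, where this polynomial does not depend on $\eta$. Choose $\eta$ to make the bound at most $n^{-k}$.

Forming the matrices, evaluating their determinants and computing $\phi(\hat u)$ each take depth $O(\log^2n)$. Padding the graph with isolated nodes gives one circuit for all size-$n$ instances and does not change the determinant. This proves part 1 of Theorem 2.

**Exponential accuracy.** Let $\mathsf A=\operatorname{diag}(\alpha)$ and $\Phi(u)=u-\mathsf Am(u)$. The equilibrium prices $u^\star=\mathsf Am^\star$ are a zero of $\Phi$; an equilibrium exists by Brouwer's theorem. By (1) and Lemma A.1,

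$$\|u-u^\star\|_\infty\le\rho(u)+\|\alpha\|_\infty\sqrt{4H\rho(u)}.$$

Part 1 therefore reaches any prescribed inverse-polynomial neighborhood of $u^\star$.

The Jacobian of $\Phi$ is $I+\mathsf A\Sigma$, and

$$(I+\mathsf A\Sigma)^{-1}=I-\mathsf A\Sigma^{1/2}\big(I+\Sigma^{1/2}\mathsf A\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.$$

Its inverse has norm at most $1+H\|\alpha\|_\infty$. The Jacobian is also Lipschitz with a polynomial constant. Thus there is $K_1=\mathrm{poly}$ such that a Newton step, computed with error $\epsilon'$, satisfies

$$\|u^+-u^\star\|_2\le K_1\|u-u^\star\|_2^2+\epsilon'.$$

Start within distance $1/(4K_1)$ and use poly bits of working precision. After $O(\log n)$ steps the error is small enough for Lemma A.1 to give $C\le2^{-n}$. Each step takes depth $O(\log^2n)$. This proves part 2. □

**Proof of Corollary 3.** There are at most $2^{\mathrm{poly}}$ descriptions of size-$n$ instances. Make the failure probability smaller than the reciprocal of their number. By a union bound, one random string succeeds on all of them, as in Adleman (1978). Fix that string. Replace AND gates by $\mathrm{ReLU}(x+y-1)$ and NOT gates by $1-x$. Size and depth remain of the stated orders. □

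### A.5 Proof for Strongly Monotone Interactions

For $m=(m_0,\dots,m_{H-1})$, let $E(m)$ be the least expected cost, excluding interaction, among policies that generate $m$. Set $E(m)=+\infty$ if no policy does. The cost is continuous and convex on the polytope of state-action flows, so $E$ is closed and convex. The equilibrium satisfies

$$\langle f(m^\star),m-m^\star\rangle\ge E(m^\star)-E(m)\quad\text{for all }m. \tag{7}$$

Define

$$\mathcal P(y,b)=\arg\min_m\big\{E(m)+\langle b,m\rangle+L\|m-y\|_2^2\big\}.$$

This is the equilibrium population of a game with linear congestion $\alpha=2L$ and additional state cost $b-2Ly$. Theorem 2, Lemma A.1 and (1) compute it to any fixed inverse-polynomial accuracy in depth $O(\log^2n)$.

Starting from any sequence $y$ of distributions, iterate

$$p=\mathcal P(y,f(y)),\qquad y^+=\mathcal P(y,f(p)).$$

The optimality conditions give

$$\langle f(y)+2L(p-y),\,y^+-p\rangle\ge E(p)-E(y^+),$$

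$$\langle f(p)+2L(y^+-y),\,m^\star-y^+\rangle\ge E(y^+)-E(m^\star).$$

Add these inequalities to (7) with $m=p$. Expanding the squares, and using strong monotonicity and the Lipschitz bound, gives in the Euclidean norm

$$\begin{aligned}\|y^+-m^\star\|^2&\le\|y-m^\star\|^2-\|p-y\|^2-\|y^+-p\|^2+\|p-y\|\,\|y^+-p\|-\kappa^{-1}\|p-m^\star\|^2\\&\le\|y-m^\star\|^2-\tfrac34\|p-y\|^2-\kappa^{-1}\|p-m^\star\|^2\\&\le\Big(1-\frac3{8\kappa}\Big)\|y-m^\star\|^2 .\end{aligned}$$

The map $\mathcal P(y,b)$ is a nonexpansive function of $y-b/(2L)$. Computing each proximal step within $\delta$, and each value of $f$ within $L\delta$, therefore changes an iteration by $O(\delta)$. We round iterates to rational distributions within this tolerance. The accumulated error is $O(\kappa\delta)$.

The initial distance is at most $\sqrt{2H}$, and $\kappa\le n^2$. Hence $O(\kappa\log n)$ rounds reach any fixed inverse-polynomial distance from $m^\star$. Output $\phi(f(y))$. Since $\rho(f(m^\star))=0$, Lemma A.1 gives the required certificate. A union bound over the calls gives the success probability. This proves Theorem 4. □

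### A.6 Proof of the Depth Limits

We use the following result of Goldwasser et al. (2015): every language in $\mathsf P$ has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space. The error can be taken to be $1/3$.

On a given input, the verifier's configurations form a Markov decision process of polynomial size, constructible in logarithmic space. At each state, either the prover chooses one of at most two successors or a fair coin does. Let $H$ be its horizon and $S$ its number of states. The optimal acceptance probability $p^\star$ is at least $2/3$ on members of the language and at most $1/3$ on other inputs.

In each class we construct a game in which exploitability at most $1$ forces the acceptance probability $p$ to satisfy $|p-p^\star|\le1/10$. The Gibbs policy does not depend on the action-independent interaction. Thus $p$ can be approximated from the output values by balanced matrix multiplication, in polylogarithmic depth. Comparing it with $1/2$ decides the language. Majority voting and fixing the random bits then give $\mathsf{NC}/\mathrm{poly}$ circuits.

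**Stochastic transitions.** Use this decision process with $c=0$ and $f_h(x,m)=m(x)$. Give accepting states terminal cost $-30H$ and all other states terminal cost $0$. For every policy, the expected sum of interaction and entropy costs lies in $[-H,H]$. Exploitability at most $1$ therefore implies

$$0\le p^\star-p\le\frac{2H+1}{30H}\le\frac1{10}.$$

**Deterministic transitions.** At each coin state $x$, replace the coin by two actions leading to private states $x^0,x^1$. These states then move to the original successors. Insert a delay on all other transitions, so that the horizon becomes $2H$. Set $c=0$, give accepting states terminal cost $-40H$, and take $f=\nabla U$, where

$$U(m)=\frac12\|m\|_2^2+\frac K2\sum_x\big(m(x^0)-m(x^1)\big)^2,\qquad K=8800\,SH^2.$$

The Hessian lies between $I$ and $(1+2K)I$, so the game belongs to the second class for a polynomial $n$.

Define the potential of a policy as its expected terminal and entropy cost plus $\sum_hU(m_h)$. By convexity of $U$, a policy with exploitability at most $1$ has potential at most $1$ above that of any other policy. Compare it with the policy that follows an optimal prover and splits evenly at coin states. That policy has potential at most $-40Hp^\star+H$.

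Write $\iota_{h,x}=m_h(x^0)-m_h(x^1)$ for the imbalances of the output. Its entropy cost is at least $-2H$, so

$$\frac K2\sum_{h,x}\iota_{h,x}^2+40H(p^\star-p)\le3H+1.$$

This gives $p\ge p^\star-1/10$ and $\sum\iota_{h,x}^2\le88H/K$. At most $SH$ imbalances are nonzero, so Cauchy–Schwarz gives $\sum|\iota_{h,x}|\le1/10$.

Finally, consider the optimal acceptance values of the original decision process, which lie in $[0,1]$. A prover move cannot increase their population average. An uneven split at a coin state increases it by at most $|\iota_{h,x}|$. Summing over time gives $p\le p^\star+1/10$. This proves Theorem 5. □
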